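# The Price of Likelihood in Model-based RL: Tight Lower Bounds for Optimistic Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal and Zhang (2022) bound the sample complexity of optimistic posterior sampling (MOPS) for the kernelized nonlinear regulator by a multiple of $d^2m$, where $d$ and $m$ are the feature and state dimensions. They attribute the gap to the known $d(d+m)$ rate to their analysis. We show that the gap belongs to the algorithm, and to every method that ranks models by likelihood and optimal value. For each prior we construct one regulator on which all such methods need $\Omega(d^2m/\epsilon^2)$ episodes, even if they are retuned in every episode with knowledge of the true model. This covers optimistic and reward-biased maximum likelihood as well. For MOPS itself, we determine the sample complexity up to a universal constant, including the horizon and the logarithm.

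## 1 Introduction

Many general algorithms for model-based RL judge a model by two numbers: the likelihood it gives to the data, and the optimal value it promises. They choose a model that scores well on both and run its optimal policy. MOPS (Agarwal and Zhang, 2022) does this by sampling, and its main attraction is that the same likelihood serves for every model class. This paper shows that such generality has a polynomial cost.

Our test case is the kernelized nonlinear regulator (KNR). With horizon $H$, Corollary 3 of Agarwal and Zhang gives MOPS a sample complexity of $\tilde O(H^2d^2m/\epsilon^2)$. The specialized LC³ algorithm of Kakade et al. (2020) has dimension dependence $d(d+m)$. After their corollary, Agarwal and Zhang state without proof that a direct analysis of MOPS can close this gap. We show that it cannot, with their prior or with any other prior chosen before the features and rewards. Below, $R$ is the signal-to-noise ratio.

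- **A lower bound for all priors and tunings.** For every prior there is one KNR on which no rule monotone in likelihood and value plays a single $\epsilon$-optimal policy in its first $\Omega(d^2m/\epsilon^2)$ episodes (Theorem 1). Up to logarithms, these rules are worse than LC³ by the factor $\min\{d,m\}$.
- **The exact rate of MOPS.** With the best prior and tuning, MOPS needs $\Theta(Hd^2m\ln(R/\epsilon)/\epsilon^2)$ episodes (Corollary 1). The original bound can therefore be improved by one factor of $H$, and by no more.
- **The order of quantifiers is necessary.** A prior designed for the given features and rewards does recover $d(d+m)$ (Theorem 3).

The hard instance has an optimal action, the *lock*, which only models very close to the truth recommend. Other models overfit the data and exceed the true log-likelihood by about $dm$. They can spend this surplus on claiming that one of $d$ suboptimal *decoy* actions beats the lock. Each decoy must be observed about $dm/\epsilon^2$ times before that claim becomes unaffordable.

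## 2 Related work

**Nonlinear regulators.** For returns in $[0,1]$, Kakade et al. (2020) prove regret $\tilde O(\sqrt{Hd(d+m+H)T})$ using spectral-norm confidence sets. The general framework of Chen et al. (2022) has the same $d^2m$ dependence as MOPS. The only earlier lower bound we know that applies to all the algorithms studied here is the $\Omega(d\sqrt T)$ regret bound inherited from linear bandits (Dani et al., 2008). It does not involve $m$.

**Likelihood-based exploration.** Reward-biased maximum likelihood goes back to Kumar and Becker (1982), and MEX is a recent general form (Z. Liu et al., 2023). Optimistic MLE maximizes value over a likelihood superlevel set (Q. Liu et al., 2022). Wang et al. (2024) obtain nearly horizon-free bounds for MLE with optimistic planning. Theorem 1 applies to these methods when they run the optimal policy of the selected model.

**Lower bounds for algorithms.** Zhang (2022) and Hamidi and Bayati (2020) show that Thompson sampling without enough optimism can fail in the worst case. Adding optimism repairs their examples, whereas no amount of it repairs ours. Lattimore and Szepesvári (2017) show that optimism can be suboptimal in linear bandits in an asymptotic, instance-dependent sense. Our separation concerns worst-case rates, and the better algorithm is itself optimistic.

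**Techniques for the upper bounds.** Theorem 2 uses the online learning bound of Agarwal and Zhang, a stopped change of measure in the manner of Kakade et al., and the robust scatter matrix of Maronna (1976). Theorem 3 adds a fixed-point step to the Bayesian argument of Osband et al. (2013). Xu and Zeevi (2023) design beliefs to obtain frequentist guarantees by a different method.

## 3 Setting and Preliminaries

A KNR has states in $\mathbb R^m$, initial state $x^1\sim\mathcal D$, and dynamics
$$x^{h+1}=W_\star\varphi(x^h,a^h)+\xi^h,\qquad \xi^h\sim\mathcal N(0,I_m),\qquad h\in[H].$$
The known feature map $\varphi$ takes values in the unit ball of $\mathbb R^d$. The unknown matrix lies in
$$\mathcal M=\{W\in\mathbb R^{m\times d}:\|W\|_2\le R\},\qquad R\ge1.$$
A general noise level $\sigma$ and feature bound $B$ amount to replacing $R$ by $RB/\sigma$. The rewards $r^h(x,a)\ge0$ are known and deterministic, and sum to at most one on every trajectory.

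We write $V_W^\pi$ for the value of policy $\pi$ in model $W$, $\pi_W$ for the optimal policy returned by a fixed planner, and $V_W$ for its value. In the true model these values are $V^\pi$ and $V_\star$. The initial state is usually suppressed. Vector norms are Euclidean, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix.

We consider two protocols. In the *one-transition* protocol, episode $t$ stores only the transition at a uniformly random step $h_t$, and we set $H_0=H$. In the *full-trajectory* protocol, all transitions are stored, and we set $H_0=1$. The log-likelihood of the transitions stored before episode $t$ is, up to a constant,
$$L_t(W)=-\tfrac12\sum_{(x,a,x')}\|x'-W\varphi(x,a)\|^2 .$$

## 4 Likelihood–Value Rules

On a KNR, MOPS uses the one-transition protocol and plays $\pi_t=\pi_{W_t}$, where
$$W_t\sim p_t,\qquad p_t(dW)\propto\exp\Big(\gamma\sum_{s<t}V_W(x_s^1)+\eta L_t(W)\Big)p_0(dW).$$
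Agarwal and Zhang take $\eta=1/6$ (their $\eta'$) and $p_0$ uniform on a cover of $\mathcal M$. Our hard instances have a fixed initial state, and there MOPS belongs to a much larger family.

**Definition 1 (Likelihood–value rules).** Each of the following rules plays $\pi_t=\pi_{W_t}$.

- A *sampling rule* with prior $p_0$ draws $W_t$ from a probability measure $p_t(dW)=g_t(V_W,L_t(W))\,p_0(dW)$, where $g_t\ge0$ is nondecreasing in each argument.
- A sampling rule is *tempered* if $g_t(v,L)\propto e^{\gamma_tv+\eta_tL}$ with $\gamma_t\ge0$ and $0\le\eta_t\le1$.
- A *maximizing rule* on $\mathcal M_0\subseteq\mathcal M$ chooses $W_t\in\mathcal M_0$ such that no $W\in\mathcal M_0$ has both $V_W>V_{W_t}$ and $L_t(W)\ge L_t(W_t)$.

The function $g_t$, or the choice made by a maximizing rule, may depend on the entire past and on the instance, including $W_\star$.

MOPS and Bayesian posterior sampling are tempered rules. MOPS with any $\eta>1$ is still a sampling rule. Optimistic MLE with any threshold and MEX with any weight are maximizing rules.

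## 5 Main Result

We work in the following regime, where $C_0$ is a sufficiently large universal constant:
$$H\ge3,\qquad \epsilon\le\tfrac1{400},\qquad \min\{d,m,R^2\}\ge C_0\ln\frac{dmH}{\epsilon},\qquad \frac R\epsilon\ge(dmH)^{C_0}.\tag{1}$$
It includes constant $\epsilon$ with polynomially large $R$, and polynomially small $\epsilon$ with $R^2$ only logarithmically large.

**Theorem 1 (Lower bound for every prior and tuning).** *Assume (1), and let $c_0=10^{-10}$. For every prior $p_0$ on $\mathcal M$, or subset $\mathcal M_0$, there is a KNR with a fixed initial state and $d+2$ actions such that*
$$\Pr\big(V_\star-V^{\pi_t}\ge\tfrac32\epsilon\ \text{ for all }t\le T\big)\ge0.9$$
*in each of the following cases.*

*(a) The algorithm is any sampling rule with prior $p_0$, or any maximizing rule on $\mathcal M_0$, and $T\le c_0H_0d^2m/\epsilon^2$.*

*(b) The algorithm is any tempered rule with prior $p_0$, and $T\le c_0H_0d^2m\ln(R/\epsilon)/\epsilon^2$.*

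For example, take $H=3$ and $m=d$. Every likelihood–value rule needs $\Omega(d^3/\epsilon^2)$ episodes, while LC³ needs $\tilde O(d^2/\epsilon^2)$. The bound concerns every policy played, so selecting the best iterate does not help.

### Proof of Theorem 1

We first place the true model where the prior is lightest. Set
$$K=\lfloor(R/\epsilon)^{1/20}\rfloor,\qquad b=R/K,\qquad \rho=R/K^5,\qquad u=200\epsilon .$$
For large $C_0$, condition (1) gives
$$d,m\ge10^3,\qquad K\ge(dmH)^{10},\qquad K^{20}\le R/\epsilon\le K^{21},\qquad T\le K^{44}.\tag{2}$$

Let $q=\min\{d,m\}-1$. Let $J\in\mathbb R^{m\times d}$ have $J_{ii}=1$ for $i\le q$ and zeros elsewhere, so that its last row vanishes. Consider the cube
$$\mathcal Q=\tfrac R2J+[-b,b)^{m\times d}.$$
Its points are within $b\sqrt{dm}\le R/1000$ of $\frac R2J$ in operator norm, so $\mathcal Q\subset\mathcal M$. Partition $\mathcal Q$ into half-open *cells* of side $\rho$.

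Let $\mathcal Q_\star$ be a cell of least prior mass. For maximizing rules, choose instead a cell disjoint from $\mathcal M_0$ if there is one, and any cell otherwise. Let $W_\star$ be the center of $\mathcal Q_\star$. Let $s_{ij}\in\{\pm1\}$ be the sign of $(\frac R2J-W_\star)_{ij}$, and use the coordinates
$$U_{ij}(W)=s_{ij}(W-W_\star)_{ij}/b .$$
The signs point into the cube, so $U(W)\in[0,1]^{m\times d}$ implies $W\in\mathcal Q$.

The first proposition, proved in Appendix A, builds the instance around $W_\star$.

**Proposition 1 (The lock and the decoys).** *There are a number $v$ and a KNR with parameter $W_\star$, initial state $0$ and actions $\{\mathrm{lock},0,1,\dots,d\}$, in which only the first action matters, such that:*

1. *Every first action other than the lock is at least $\frac32\epsilon$-suboptimal.*
2. *The set $\mathcal C\subseteq\mathcal M$ of models in which the lock is optimal lies in $\mathcal Q_\star$, and $V_W<v+\epsilon$ on $\mathcal C$.*
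3. *If $W\in\mathcal Q$ and $U_{mj}(W)\ge\frac12$ for some $j$, then $V_W\ge v+\epsilon$.*
4. *We have $\varphi(0,0)=0$ and $\varphi(0,j)=s_{mj}(u/b)e_j$ for $j\in[d]$. If an episode starts with one of these actions and all its noise vectors have first coordinate below $R/5$, then almost surely all its later features vanish.*

The second, proved in Appendix B, finds many cells that compete with all of $\mathcal C$.

**Proposition 2 (Domination).** *With probability at least $0.95$, the following holds for every $t\le T$ such that the lock was not played before episode $t$. There is a set $\mathcal B_t\subseteq\mathcal Q$ containing at least $K^{dm}$ cells such that all $W'\in\mathcal B_t$ and $W\in\mathcal C$ satisfy $V_{W'}>V_W$ and*
$$L_t(W')-L_t(W)\ge\begin{cases}0&\text{in case (a)},\\-\frac12dm\ln K&\text{in case (b)}.\end{cases}$$

*Proof of Theorem 1.* By Proposition 1, it suffices to show that the lock is never played with probability at least $0.9$. Consider an episode in which the conclusion of Proposition 2 holds.

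A maximizing rule cannot choose $W_t\in\mathcal C$. Indeed, either $\mathcal C$ is disjoint from $\mathcal M_0$, or every cell meets $\mathcal M_0$. In the second case $\mathcal B_t$ contains a member of $\mathcal M_0$, which rules out every point of $\mathcal C$.

For a sampling rule, the choice of $\mathcal Q_\star$ gives $p_0(\mathcal C)\le K^{-dm}p_0(\mathcal B_t)$. In both (a) and (b), the density $g_t$ at any point of $\mathcal C$ is at most $K^{dm/2}$ times its value at any point of $\mathcal B_t$. Hence
$$p_t(\mathcal C)\le K^{-dm/2}p_t(\mathcal B_t)\le K^{-dm/2}.$$
The probability that some episode has both $p_t(\mathcal C)\le K^{-dm/2}$ and $W_t\in\mathcal C$ is at most $TK^{-dm/2}\le0.01$. Adding the failure probability of Proposition 2 completes the proof. ∎

## 6 Matching Upper Bounds

We now show that neither the rate in Theorem 1(b) nor the order of its quantifiers can be improved. The proofs are in Appendix C.

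### 6.1 The exact rate of MOPS

**Theorem 2.** *Let $p_0$ be uniform on a minimal $(HT)^{-1}$-net of $\mathcal M$ in operator norm. Set*
$$\omega=3+dm\ln(1+2RHT),\qquad \eta=\tfrac16,\qquad \gamma=\min\Big\{\tfrac12,\sqrt{\omega/(252HdT)}\Big\}.$$
*On every KNR, MOPS satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E[V_\star-V^{\pi_t}]\le32\sqrt{\frac{Hd\,\omega}{T}}.$$

Under (1), $\ln(1+2RHT)=O(\ln(R/\epsilon))$ for the relevant $T$. Combining Theorems 1(b) and 2 gives the following.

**Corollary 1.** *Assume (1). Let $T_\epsilon$ be the least $T$ for which MOPS, with some prior, some $\gamma\ge0$ and some $\eta\in[0,1]$, has expected average suboptimality at most $\epsilon$ on every KNR with parameters $d,m,H,R$. Then*
$$T_\epsilon=\Theta\Big(\frac{Hd^2m\ln(R/\epsilon)}{\epsilon^2}\Big).$$

By Theorem 1(a), allowing $\eta>1$ can save at most the logarithm.

### 6.2 Priors designed for the task

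In Theorem 1 the features and rewards depend on the prior. This dependence is unavoidable.

**Theorem 3.** *For every $(\varphi,r,\mathcal D)$ and $T$, there is a finitely supported prior with which full-trajectory posterior sampling ($\gamma=0$, $\eta=1$) satisfies, for every $W_\star\in\mathcal M$,*
$$\frac1T\sum_{t=1}^T\mathbb E[V_\star-V^{\pi_t}]=O\Big(\sqrt{\frac{Hd(d+m)}T}\,\ln(1+HTR^2)\Big).$$

This prior comes from a fixed-point theorem, and we do not give an efficient way to find it.

## 7 Conclusion

Ranking models by likelihood and value costs a factor of $\min\{d,m\}$ on the KNR relative to LC³, up to logarithms. No tuning and no task-independent prior removes this cost. The lower bound concerns a family of algorithms, and it does not cover methods that use likelihood for estimation but explore by another criterion. Our features are also discontinuous in the state. Whether the same separation holds for linear quadratic control remains open.

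## A Proof of Proposition 1

Set
$$N=50dm,\qquad \kappa=R/K^8,\qquad \delta=Ne^{-R^2/10^5}.$$
By (1) and (2), we have $\delta\le\epsilon/10$ and $\kappa^2/(4m)\ge K^3\epsilon$.

The lock will apply a random feature $\phi_k$ and reward states near the targets $W_\star\phi_1,\dots,W_\star\phi_N$. The next state does not record $k$, so a wrong model could score well by sending features to the wrong targets. The first lemma excludes this.

**Lemma 1 (Rigid targets).** *There are $\phi_1,\dots,\phi_N$ in the unit ball of $\mathbb R^d$ such that, with $y_k=W_\star\phi_k$ and $\mathcal Y=\{y_1,\dots,y_N\}$:*

1. *The points $0,y_1,\dots,y_N$ are pairwise at least $R/12$ apart.*
2. *For every $W\in\mathcal M\setminus\mathcal Q_\star$, at most $N/2$ indices $i$ satisfy $\operatorname{dist}(W\phi_i,\mathcal Y)\le\kappa$.*

*Proof.* Draw all coordinates of all $\phi_k$ independently. The first $q$ coordinates are uniform on $[-\frac1{2\sqrt q},\frac1{2\sqrt q}]$, and the others are uniform on $[-\frac1{2\sqrt d},\frac1{2\sqrt d}]$. Then $\|\phi_k\|\le1$. We show that each claim fails with probability at most $1/4$.

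Put $\phi_0=0$. For $k\ne l$, the quantity $\|J(\phi_k-\phi_l)\|^2$ is a sum of $q$ independent terms in $[0,1/q]$ and has mean at least $1/12$. By Hoeffding's inequality, it is below $1/25$ with probability at most $e^{-q/300}$. Otherwise,
$$\|W_\star(\phi_k-\phi_l)\|\ge\frac R{10}-\frac{2R}{1000}\ge\frac R{12}.$$
Since $(N+1)^2e^{-q/300}\le1/4$ by (1), this handles the first claim.

For the second, note that each coordinate has density at most $\sqrt d$. Given a nonzero matrix $A$, condition on all coordinates except the one multiplying a largest entry of $A$. For any $z$ and $s>0$ this gives
$$\Pr(\|A\phi_l-z\|\le s)\le\frac{2s\sqrt d}{\|A\|_{\max}}.\tag{3}$$

Let $W\in\mathcal M\setminus\mathcal Q_\star$. If $\|W\|_{\max}\le\rho$, then $\|W\phi_i\|\le\sqrt{dm}\,\rho<R/12-\kappa$, so no index qualifies once the first claim holds. Otherwise, round the entries of $W$ to multiples of $\kappa/K$, obtaining $W'$. There are at most $K^{10dm}$ possible $W'$. Each of $W'$, $W_\star$ and $W'-W_\star$ has an entry of size at least $\rho/3$.

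Call $i$ *matched*, with *partner* $k$, if $\|W'\phi_i-y_k\|\le2\kappa$. Since $\|(W-W')\phi_i\|\le\kappa$, every index that qualifies for $W$ is matched.

Fix $W'$ and reveal the features in order. Call $l$ a *hit* if one of the vectors
$$(W'-W_\star)\phi_l,\qquad W'\phi_l-W_\star\phi_k,\qquad W_\star\phi_l-W'\phi_k,\qquad W'\phi_l-W'\phi_k\qquad(1\le k<l)$$
has norm at most $4\kappa$. By (3), the conditional probability of a hit given the earlier features is at most $72N\sqrt d/K^3\le K^{-2}$. So the probability of at least $N/4$ hits is at most $2^NK^{-N/2}\le K^{-N/4}$. The union over $W'$ has probability at most $K^{10dm-N/4}\le1/4$.

Finally, a matched index that is not a hit has a later partner, and that partner is a hit. Two such indices cannot share a partner, since the later of the two would then be a hit. Thus there are at most twice as many matched indices as hits. ∎

Define
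$$f(x)=\exp\Big(-\frac{\operatorname{dist}(x,\mathcal Y)^2}{2m}\Big),\qquad F(y)=\mathbb Ef(y+\xi),\qquad \beta=(1+1/m)^{-m/2}\in[0.6,1].$$

**Lemma 2 (Smoothed reward).** *We have $F(y_k)\ge\beta$ for all $k$. For every $y$, with $D=\operatorname{dist}(y,\mathcal Y)$,*
$$F(y)\le\beta e^{-D^2/(4m)}+\delta .$$

*Proof.* A Gaussian integral gives
$$\mathbb E\,e^{-\|w+\xi\|^2/(2m)}=\beta\,e^{-\|w\|^2/(2m+2)}.\tag{4}$$
The case $w=0$ proves the first claim.

Suppose $D\le R/48$. Then $y$ is at distance at least $R/48$ from each hyperplane bisecting its nearest target and another target. So $y+\xi$ has the same nearest target as $y$, except with probability $Ne^{-(R/48)^2/2}\le\delta$. The bound follows from (4).

Suppose $D>R/48$. Except with probability $Ne^{-D^2/32}\le\delta$, we have $\langle\xi,y-y_k\rangle\ge-\|y-y_k\|^2/4$ for all $k$. On this event, $\operatorname{dist}(y+\xi,\mathcal Y)^2\ge\|\xi\|^2+D^2/2$. Now apply (4) with $w=0$. ∎

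**The instance.** Let $G=\{x:x_1\ge R/4\}$ and $k(x)=1+\lfloor N\operatorname{frac}(x_1)\rfloor$. At the initial state, set $\varphi(0,\mathrm{lock})=e_1$ and define the other features as in item 4. They lie in the unit ball because $u/b=uK/R\le1/20$. For $x\ne0$ and every action, set
$$\varphi(x,a)=\begin{cases}\phi_{k(x)}&x\in G,\\0&x\notin G.\end{cases}$$
The state $0$ is almost surely never revisited. The rewards at steps 2 and 3 are
$$r^2(x)=\begin{cases}\frac14&x\in G,\\\frac1{16}(1+\sin x_m)&x\notin G,\end{cases}\qquad r^3(x)=\tfrac14f(x),$$
and later rewards vanish.

Put $v=(1+\beta)/4$, and write $Q_W(a)$ for the value of first action $a$ in model $W$. Set $r^1(\mathrm{lock})=0$. For $j\in\{0,\dots,d\}$, choose the constant $r^1(j)$ so that $Q_{W_\star}(j)=v-2\epsilon$.

**Values of the decoys.** Fix $j\in\{0,\dots,d\}$ and $W\in\mathcal M$. The mean of $x^2$ has norm at most $Ru/b\le R/20$. Hence $x^2\notin G$ if the first noise coordinate is below $R/5$. Each later state is then pure noise and stays outside $G$ under the same condition. This proves item 4, and shows that $\Pr(x^2\in G)\le\delta$.

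Let $\psi_j(W)=(W\varphi(0,j))_m$. The expected reward after the first step is within $\delta/2$ of
$$\tfrac1{16}\big(1+e^{-1/2}\sin\psi_j(W)\big)+\tfrac14F(0).$$
By Lemma 2, this expected reward lies in $[0,v-\frac18+\delta]$. So $r^1(j)\in[0,\frac12]$, and all returns lie in $[0,1]$. We also obtain
$$Q_W(j)\ge v-2\epsilon-\delta+\frac{e^{-1/2}}{16}\big(\sin\psi_j(W)-\sin\psi_j(W_\star)\big).\tag{5}$$

For $W\in\mathcal Q$ and $j\ge1$, we have $|\psi_j(W)|\le u\le\frac12$, because the last row of $J$ vanishes. Moreover, $\psi_j(W)-\psi_j(W_\star)=uU_{mj}(W)$. If $U_{mj}(W)\ge\frac12$, the last term of (5) is at least $e^{-1/2}\cos(\frac12)\,u/32\ge3.2\epsilon$. This proves item 3.

**Value of the lock.** In the true model, $(W_\star)_{11}\ge R/2-b$, so the lock reaches $G$ with probability at least $1-\delta$. Lemma 2 gives $Q_{W_\star}(\mathrm{lock})\ge v-\delta$, which proves item 1.

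Now take any $W\in\mathcal M$ and condition on $x^2$. By Lemma 2, the expected return of the lock is at most:

- $v+\delta$ in all cases;
- $v-\frac18+\delta$ if $x^2\notin G$;
- $v-\frac\beta4(1-e^{-K^3\epsilon})+\delta$ if $x^2\in G$ and $\operatorname{dist}(W\phi_{k(x^2)},\mathcal Y)>\kappa$.

The first bound shows that $V_W<v+\epsilon$ on $\mathcal C$. The other two are at most $v-10\epsilon+\delta$, since $\epsilon\le1/400$.

By unimodality, the fractional part of a unit-variance Gaussian has density at most $1+(2\pi)^{-1/2}<1.4$. So each value of $k(x^2)$ has probability at most $1.4/N$. If $W\notin\mathcal Q_\star$, Lemma 1 shows that one of the last two cases occurs with probability at least $0.3$. Using (5) with $j=0$,
$$Q_W(\mathrm{lock})\le v-3\epsilon+\delta<v-2\epsilon-\delta\le Q_W(0).$$
Thus $W\notin\mathcal C$, which completes item 2. ∎

## B Proof of Proposition 2

Let $\lambda=1$ in case (a) and $\lambda=\ln K$ in case (b).

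**A good event.** For each $j\in[d]$, draw in advance $T$ independent noise vectors $\xi_{j,1},\dots,\xi_{j,T}$. Use $\xi_{j,n}$ for the $n$-th stored first-step transition with action $j$. Draw another $HT$ vectors for all remaining transitions. This does not change the law of the interaction. For each fixed $n\ge1$, the variables
$$z_{ij}(n)=s_{ij}s_{mj}\,n^{-1/2}\sum_{l\le n}(\xi_{j,l})_i$$
are independent standard Gaussians. Put $z_{ij}(0)=0$. Consider the following events.

- **E1.** All the noise vectors have first coordinate below $R/5$.
- **E2.** $|z_{ij}(n)|\le\sqrt{m\lambda}$ for all $i,j$ and $n\le T$.
- **E3.** At most $d^2m\lambda/(100u^2)$ first-step transitions are stored in $T$ episodes.
- **E4** (case (a) only). For all $j$ and $1\le n\le T$, at least $m/10$ indices $i<m$ have $z_{ij}(n)\ge1$.

E1 fails with probability at most $(d+H)Te^{-R^2/50}$, and E2 with probability at most $2dmTe^{-m\lambda/2}$. A standard Gaussian exceeds $1$ with probability more than $0.158$, so by Hoeffding's inequality E4 fails with probability at most $dTe^{-m/200}$. Each of these is at most $0.01$ by (1).

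The expected number of stored first-step transitions is $T/H_0\le21c_0d^2m\lambda/\epsilon^2$. By Markov's inequality, E3 also fails with probability at most $0.01$. We work on the intersection of these events.

**The likelihood.** Fix $t$ such that the lock has not yet been played. Let $n_j$ count the stored first-step transitions with action $j\in[d]$, and put
$$z_{ij}=z_{ij}(n_j),\qquad \nu_j=u\sqrt{n_j},\qquad \alpha_j=\min\{1,\nu_j\},\qquad S=\sum_{j=1}^d\alpha_j\le d .$$
By E1 and item 4 of Proposition 1, all other stored features vanish. Therefore
$$L_t(W)-L_t(W_\star)=\Phi(U(W)),\qquad \Phi(U)=\sum_{i,j}\Big(\nu_jz_{ij}U_{ij}-\tfrac12\nu_j^2U_{ij}^2\Big).$$

By E3, $\sum_j\nu_j^2\le d^2m\lambda/100$. On $[-1,1]^{m\times d}$, E2 then gives
$$\Big|\frac{\partial\Phi}{\partial U_{ij}}\Big|\le\nu_j\sqrt{m\lambda}+\nu_j^2\le2d^2m\lambda\,\alpha_j\le K\alpha_j .$$
Consequently, on that cube,
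$$\|U-U'\|_{\max}\le K^{-2}\quad\Longrightarrow\quad|\Phi(U)-\Phi(U')|\le mS/K.\tag{6}$$
In particular, $\Phi(U(W))\le mS/K$ on $\mathcal C\subseteq\mathcal Q_\star$.

We now construct a point $U^\circ\in[0,\frac12]^{m\times d}$. Entries not specified below are zero.

**The cost of optimism.** Let $j_0$ minimize $n_j$, and set $U^\circ_{mj_0}=\frac12$. Write $\bar\nu^2=dm\lambda/100$. Then $\nu_{j_0}\le\bar\nu$ and $1\le\sqrt{m\lambda}\le\bar\nu$. It follows that $\nu_{j_0}\le\bar\nu\alpha_{j_0}$ and $\nu_{j_0}^2\le\bar\nu^2\alpha_{j_0}$. Since $d\alpha_{j_0}\le S$, this entry contributes to $\Phi(U^\circ)$ at least
$$-\tfrac12\nu_{j_0}\sqrt{m\lambda}-\tfrac18\nu_{j_0}^2\ \ge\ -\bar\nu^2\alpha_{j_0}\ \ge\ -\frac{m\lambda S}{100}.\tag{7}$$

**The gain from overfitting.** In case (a), also set $U^\circ_{ij}=\alpha_j/(2\nu_j)$ whenever $i<m$, $n_j\ge1$ and $z_{ij}\ge1$. Each such entry contributes at least $\alpha_j/2-\alpha_j^2/8\ge\alpha_j/3$. By E4, together they contribute at least $mS/30$.

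**The dominating set.** Let
$$\mathcal B_t=\big\{W':U(W')\in U^\circ+[0,K^{-2}]^{m\times d}\big\}\subseteq\mathcal Q .$$
This box has side $K^2\rho$, so it contains at least $(K^2-1)^{dm}\ge K^{dm}$ cells. Let $W'\in\mathcal B_t$ and $W\in\mathcal C$. Items 2 and 3 of Proposition 1 give $V_{W'}>V_W$. By (6),
$$L_t(W')-L_t(W)\ge\Phi(U^\circ)-2mS/K .$$
In case (a), the right side is at least $mS(\frac1{30}-\frac1{100}-\frac2K)\ge0$. In case (b), (7) shows that it is at least $-dm(\frac{\ln K}{100}+\frac2K)\ge-\frac12dm\ln K$. ∎

## C Proofs of the upper bounds

Both proofs use the following lemma. We write $\varphi^h=\varphi(x^h,a^h)$.

**Lemma 3 (Stopped simulation).** *Suppose $\|(W-W_\star)\phi\|^2\le\Lambda\,w(\phi)$ for all $\phi$, where $\Lambda\ge0$ and $w\ge0$. For every policy $\pi$, initial state and $\theta>0$,*
$$V_W^\pi-V^\pi\le\min\{1,\Lambda/\theta\}+\tfrac54\,y,\qquad y=\mathbb E^\pi\sum_{h=1}^H\min\{1,\theta w(\varphi^h)\},$$
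*where the expectation is in the true model.*

*Proof.* Stop the trajectory at the first step with $\theta w(\varphi^h)>1$, before its transition. Give stopped trajectories payoff one, and the others their return. In model $W$, the mean payoff is at least $V_W^\pi$. In the true model, it is at most $V^\pi+y$.

By the chain rule, the KL divergence from the true law of the stopped process to its law under $W$ is at most $\Lambda y/(2\theta)$. By Pinsker's inequality, the two mean payoffs differ by at most $\frac12\sqrt{\Lambda y/\theta}\le\frac14(\Lambda/\theta+y)$. Combining this with $V_W^\pi-V^\pi\le1$ proves the claim. ∎

### C.1 Proof of Theorem 2

**Lemma 4 (Decoupling over a whole trajectory).** *Fix an initial state and a distribution $p$ on $\mathcal M$. Let $\mu$ be the law of $\varphi^h$ when $h$ is uniform and $\pi_{W'}$, with $W'\sim p$, is run in the true model. For every $\theta>0$,*
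$$\mathbb E_{W\sim p}[V_W-V^{\pi_W}]\le\frac1\theta\,\mathbb E_{W\sim p}\mathbb E_{\phi\sim\mu}\min\{1,\|(W-W_\star)\phi\|^2\}+\tfrac52\theta Hd .$$

*Proof.* For $\tau>0$, the function
$$A\mapsto\theta^{-1}\mathbb E_\mu\ln(1+\theta\phi^\top A\phi)+\tau\operatorname{tr}A-\ln\det A$$
has compact sublevel sets in the positive definite cone, so it has a minimizer $A$. With $w(\phi)=\phi^\top A\phi$, stationarity gives
$$A^{-1}=\tau I+\mathbb E_\mu\frac{\phi\phi^\top}{1+\theta w(\phi)}.\tag{8}$$
Multiplying by $A$ and taking traces gives $\mathbb E_\mu[w/(1+\theta w)]\le d$. Hence $\mathbb E_\mu\min\{1,\theta w\}\le2\theta d$.

Let $\Delta=W-W_\star$ and $\Lambda_W=\operatorname{tr}(\Delta A^{-1}\Delta^\top)$, so that $\|\Delta\phi\|^2\le\Lambda_Ww(\phi)$. With $c=\min\{1,\theta/\Lambda_W\}$,
$$\min\{1,\|\Delta\phi\|^2\}\ge\frac{c\|\Delta\phi\|^2}{1+c\|\Delta\phi\|^2}\ge\frac{c\|\Delta\phi\|^2}{1+\theta w(\phi)} .$$
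Taking expectations, and using (8) and $\|\Delta\|_F^2\le4dR^2$, we get
$$\mathbb E_\mu\min\{1,\|\Delta\phi\|^2\}\ge\min\{\Lambda_W,\theta\}-4\tau dR^2 .$$
Apply Lemma 3 to $\pi_W$ and average over $W\sim p$. The average of $y$ is $H\,\mathbb E_\mu\min\{1,\theta w\}\le2\theta Hd$. Letting $\tau\to0$ finishes the proof. ∎

We use Proposition 2 of Agarwal and Zhang (2022). For known rewards, $\eta=1/6$ and $\gamma\le1/2$, it states that MOPS satisfies
$$\sum_{t=1}^T\mathbb E\,\mathbb E_{W\sim p_t}\Big[\frac{\ell_t(W)}{20\gamma}-\big(V_W(x_t^1)-V_\star(x_t^1)\big)\Big]\le\frac{\omega_0}\gamma+2\gamma T.\tag{9}$$
Here $\ell_t(W)$ is the squared Hellinger distance between the transition laws of $W$ and $W_\star$ at the state–action pair stored in episode $t$. Also,
$$\omega_0=\inf_{s>0}\,[\,3HTs-\ln p_0(\mathcal M(s))\,],$$
where $\mathcal M(s)$ consists of the models whose transition KL divergence from the truth is everywhere at most $s^2$.

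Our net has at most $(1+2RHT)^{dm}$ points, so $s=1/(HT)$ gives $\omega_0\le\omega$. If $\phi_t$ is the stored feature, then
$$\ell_t(W)=2-2e^{-\|(W-W_\star)\phi_t\|^2/8}\ge\tfrac15\min\{1,\|(W-W_\star)\phi_t\|^2\}.$$
Write $V_\star-V^{\pi_W}=(V_W-V^{\pi_W})-(V_W-V_\star)$. Lemma 4 with $p=p_t$ and $\theta=100\gamma$, followed by (9), gives
$$\sum_{t=1}^T\mathbb E[V_\star-V^{\pi_t}]\le\frac\omega\gamma+252\gamma HdT .$$
The stated $\gamma$ proves the theorem if $\gamma<1/2$. Otherwise the claimed bound exceeds one. ∎

### C.2 Proof of Theorem 3

**Bayesian regret.** Let $p$ be any finitely supported prior, and suppose $W_\star\sim p$. Let $\Sigma_t$ be $R^{-2}I$ plus the sum of $\phi\phi^\top$ over the features stored before episode $t$. Let $\widehat W_t$ be the corresponding ridge estimate. Put $\Gamma=d\ln(1+HTR^2)$, which bounds $\ln(\det\Sigma_{T+1}/\det\Sigma_1)$.

For a fixed unit vector $z\in\mathbb R^m$, Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability $1-\delta'$ and for all $t\le T$,
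$$\Big\|\Sigma_t^{-1/2}\sum\langle z,\xi\rangle\phi\Big\|^2\le\Gamma+2\ln(1/\delta'),$$
where the sum is over the stored transitions. Take a union bound over a $\frac12$-net of the sphere of size at most $5^m$. The ridge bias $R^{-2}W_\star\Sigma_t^{-1/2}$ has norm at most one. So, with probability at least $1-1/T$,
$$\|(\widehat W_t-W_\star)\Sigma_t^{1/2}\|_2^2\le\zeta,\qquad 1\le\zeta=O(m+\Gamma).$$

With full trajectories, $\gamma=0$ and $\eta=1$, the distribution $p_t$ is the exact posterior. Thus $W_t$ and $W_\star$ have the same law given the past. In particular, $\mathbb EV_{W_t}=\mathbb EV_\star$, and $\|(W_t-W_\star)\Sigma_t^{1/2}\|_2^2\le4\zeta$ except with probability $2/T$.

Apply Lemma 3 with $w_t(\phi)=\phi^\top\Sigma_t^{-1}\phi$, $\Lambda=4\zeta$ and $\theta\ge1$. Each feature of episode $t$ satisfies
$$\min\{1,\theta w_t\}\le2\theta\ln(1+w_t)\le2\theta\ln\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.$$
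The Bayesian regret is therefore at most $2+4\zeta T/\theta+\frac52\theta H\Gamma$. Take $\theta=\sqrt{\zeta T/(H\Gamma)}$, or use the trivial bound $T$ if this is below one. We obtain a bound $\mathcal R=O(\sqrt{H\Gamma(m+\Gamma)T})$ that holds for every $p$.

**Choosing the prior.** Let $\mathcal W$ be a finite $(HT^3)^{-1/2}$-net of $\mathcal M$. For $p$ in the simplex $\Delta(\mathcal W)$, let $\operatorname{Reg}(p,W)$ be the expected cumulative regret with prior $p$ when the truth is $W$. Gaussian likelihoods are positive, so for each history the posterior weights are continuous in $p$. By dominated convergence, $\operatorname{Reg}(p,W)$ is continuous in $p$. Hence the sets
$$\mathcal P_W=\{p:\operatorname{Reg}(p,W)\le\mathcal R\},\qquad W\in\mathcal W,$$
are closed. By the Bayesian bound, every $p$ lies in $\mathcal P_W$ for some $W$ in its own support.

The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) says that closed subsets of a simplex with this property have a common point. Such a point $p_0$ satisfies $\operatorname{Reg}(p_0,W)\le\mathcal R$ for all $W\in\mathcal W$.

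Finally, replace an arbitrary $W_\star\in\mathcal M$ by its nearest net point. By Pinsker's inequality, this changes the law of the whole interaction by at most $1/(2T)$ in total variation, and every policy value by at most $1/(2T)$. Thus $\operatorname{Reg}(p_0,W_\star)\le\mathcal R+2$. ∎
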